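# The Cost of the Speaking Rate in Discriminative Keyword Spotting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which feature functions make the keyword spotter of Keshet, Grangier and Bengio slower to evaluate than an HMM, and by how much. For a keyword of $L$ phonemes, an utterance of $T$ frames and phonemes of at most $D$ frames, the published decoder takes time $O(LTD^3)$, against $O(LT)$ for a keyword HMM. We show that six of the seven features can be decoded exactly in time $O(LT\log^2D)$. The seventh, which measures changes in the speaking rate, costs a factor of $D$. Time $O(LTD)$ suffices, while time $(LTD)^{1-\delta}$ would improve exponentially on exhaustive search for the satisfiability of branching programs, and in particular of CNF formulas. This holds for fixed weights and four phoneme symbols. The factor can be avoided by allowing an additive error $\varepsilon<1$. For fixed weights and bounded speaking rates we decode all seven features in time $O(LT\varepsilon^{-1/2}\log^2D)$, and lowering the exponent $1/2$ would have the same consequence for satisfiability. Training with the approximate decoder preserves the bound on the cumulative area above the ROC curve up to a factor $(1-\varepsilon)^{-2}$.

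*Key words:* keyword spotting, segmental models, speaking rate, dynamic programming, fine-grained complexity

## 1 Introduction

A keyword spotter scores an utterance by searching for the best placement of the keyword in it. With a hidden Markov model (HMM), the search takes constant time per phoneme and frame. The discriminative spotter of Keshet et al. (2009) achieved a higher area under the ROC curve (AUC) than its HMM baseline, but its search is slower by the cube of the maximal phoneme duration $D$. Its authors named the efficiency of HMMs as a goal for further work.

Three of its seven feature functions have no counterpart in a plain HMM. One averages the frame scores over each phoneme, one scores durations with a Gaussian density, and one compares the speaking rates of adjacent phonemes. Each appears to require a loop over durations. In this paper we ask which of these loops is necessary, and we find that only the last one is. We also show that an approximate search needs none of them.

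Our algorithms rest on the fact that maximizing a segment average amounts to intersecting a line with a polyhedron in three dimensions. A Gaussian duration score can be absorbed into such an average exactly, and the interaction between speaking rates can be absorbed up to a second-order error. Our lower bound rests on the fact that the speaking rate lets an alignment carry two independent numbers of size about $D$ from phoneme to phoneme. Small displacements of the boundaries can then run a computation on these numbers.

Section 2 defines the decoding problem. Section 3 treats the first six features and Section 4 adds the seventh. Section 5 discusses optimality and training, and Section 6 concludes. The formal statements and their proofs are in Appendix A.

**Related Work.** The seven features come from the forced alignment method of Keshet et al. (2007). Handling all start times in one pass reduces the published spotting recursion to $O(LTD^2)$. Without the speaking rate, the model is a semi-Markov model (Sarawagi and Cohen, 2004), whose usual decoder examines all $O(LTD)$ segments. This decoder is also used in neural segmental models with averaged frame scores (Tang et al., 2017), and the factor $D$ remains in recent implementations of hidden semi-Markov models (Piarulli et al., 2026).

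Faster methods are known in two neighboring cases. If frame scores are summed and the duration score is concave, the best start time is monotone in the end time, and matrix searching applies (Aggarwal et al., 1987; Galil and Giancarlo, 1989). Averaging destroys this monotonicity. If a single average is taken over the whole keyword, one can use fractional programming (Silaghi, 2005) or, for one segment, maximum-density algorithms (Goldwasser et al., 2005). These methods do not cover a sum of $L$ averages.

Our $O(LTD)$ algorithm is a routine use of the distance transform of Felzenszwalb and Huttenlocher (2012), and the contribution there is the matching lower bound. The other algorithms use polyhedral hierarchies (Dobkin and Kirkpatrick, 1990), the dyadic decomposition of range queries (Bentley, 1979), matrix searching, and the approximation of a convex curve by $O(\varepsilon^{-1/2})$ tangents (Dudley, 1974).

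Reductions that give evidence of optimality are known for Viterbi decoding with arbitrary transition matrices (Backurs and Tzamos, 2017), dynamic time warping (Bringmann and Künnemann, 2015) and several one-dimensional recurrences (Künnemann et al., 2017). We know of none for a fixed quadratic smoothness term. We take the use of branching programs from Abboud et al. (2016), and the encoding of truth assignments by residues from Stockmeyer and Meyer (1973).

## 2 Problem Setting

We are given frames $\mathbf x_1,\dots,\mathbf x_T$, a keyword $(p_1,\dots,p_L)$, and duration limits $1\le D_0\le D$. We assume $2\le D\le T$ and $LD_0\le T$. A *time span* is a sequence of integer boundaries $\bar s=(s_1,\dots,s_{L+1})$ in $[1,T+1]$ whose durations $d_l=s_{l+1}-s_l$ lie in $[D_0,D]$.

Each phoneme $p$ has a mean duration $\mu_p>0$, a standard deviation $\sigma_p>0$, and a classifier score $g_p(t)$ at frame $t$. The *speaking rate* of the $l$th phoneme is $r_l=d_l/\mu_{p_l}$. All rates are at most
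$$\rho=D/\min_p\mu_p,$$
a ratio that does not depend on the frame rate.

Let $\mathbf w\in\mathbb R^7$ be the weight vector. The first four features enter only through the boundary score $b(t)=\sum_{j=1}^4w_j\|\mathbf x_{t+j}-\mathbf x_{t-j}\|$, where the signal is padded at both ends. Up to a constant independent of $\bar s$, the score $\mathbf w\cdot\boldsymbol\phi$ of Keshet et al. (2009, Eqs. (14)–(17)) equals $S(\bar s)/L$, where
$$
S(\bar s)=\sum_{l=2}^{L-1}b(s_l)+w_5\sum_{l=1}^L\frac1{d_l}\sum_{t=s_l}^{s_{l+1}-1}g_{p_l}(t)-w_6\sum_{l=1}^L\frac{(d_l-\mu_{p_l})^2}{2\sigma_{p_l}^2}+w_7\sum_{l=2}^L(r_l-r_{l-1})^2. \tag{1}
$$

The confidence $f$ of the spotter is the largest score of a time span. An *$\varepsilon$-decoder* returns a time span whose score is within $\varepsilon$ of $f$, that is, one with $S(\bar s)\ge\max S-L\varepsilon$. It is *exact* if $\varepsilon=0$. As with the emission scores of an HMM, we regard the tables $b$ and $g_p$ as input. Running times count arithmetic operations and comparisons.

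## 3 A Geometric Approach for Segment Scores

In this section we bring the first six features into a common form. A function of a start time $u$ and an end time $t>u$ is a *chord score* if it can be written as
$$
c(u,t)=A(u)+B(t)+\frac{G(t)-G(u)}{t-u}. \tag{2}
$$
Chord scores form a vector space. They include boundary scores, and they include segment averages, for which $G$ is a cumulative sum. They also include every quadratic polynomial in the duration, because
$$
(t-u)^2=3u^2+3t^2-2\,\frac{t^3-u^3}{t-u}. \tag{3}
$$

Put $\kappa=|w_7|$, and let $\omega=1$ if $w_7\le0$ and $\omega=-1$ otherwise. Then
$$w_7(r-r')^2=\kappa(r+\omega r')^2+(w_7-\kappa)(r^2+r'^2).$$
By Eq. (3), the last term can be absorbed into the scores of the two segments. Hence
$$
S(\bar s)=\sum_{l=1}^Lc_l(s_l,s_{l+1})+\kappa\sum_{l=2}^L(r_l+\omega r_{l-1})^2, \tag{4}
$$
where each $c_l$ is a chord score whose three tables can be computed in time $O(T)$.

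The basic operation of our decoders is the following. We store *items* $(u_i,A_i,G_i)$ with integer times $u_i\in[1,T]$. A *query* consists of a time $t$, a real number $\gamma$, and an interval $I$ of at most $D$ integers, all smaller than $t$. It asks for
$$
\max_{i:\,u_i\in I}\Big\{A_i+\frac{\gamma-G_i}{t-u_i}\Big\}. \tag{5}
$$
Since $t-u_i>0$, a number $y$ is at least the $i$th term if and only if
$$
ty-\gamma\ \ge\ A_it+u_iy-A_iu_i-G_i. \tag{6}
$$
This says that the point $(t,\,y,\,ty-\gamma)$ lies in a half-space determined by the item alone. As $y$ varies, the point moves on a line determined by the query alone. The maximum is therefore found where a line enters a convex polyhedron. Lemma 1 uses this to answer a query in time $O(\log^2D)$. When $w_7=0$, decoding needs just one query per phoneme and frame.

## 4 An Approximate Decoding Algorithm

We now let $\kappa>0$, fix an integer $K\ge1$, and make two approximations, each with error of order $K^{-2}$.

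The first replaces the square in Eq. (4) by the maximum of its tangents at the points of
$$\mathcal M=\{2\rho j/K:\ j=-K,\dots,K\}.$$
Once the tangents are chosen, each segment receives a term that is linear in its rate. The slope of this term depends on the tangents at both ends, so a separate pass for every pair of tangents would cost a factor $K^2$.

The second approximation avoids this. Let $\rho_k=\rho k^2/K^2$ for $0\le k\le K$. A rate $r\in(\rho_{k-1},\rho_k]$ is said to be in *class* $k$, and is replaced by
$$
\tilde r=\rho_{k-1}+\rho_k-\frac{\rho_{k-1}\rho_k}{r}. \tag{7}
$$
Within a class, $\tilde r$ is affine in the reciprocal of the duration. Both tangents can therefore be moved into the numerator of Eq. (5), one as part of the item and the other as part of the query.

The resulting objective is
$$
\tilde S(\bar s)=\sum_{l=1}^Lc_l(s_l,s_{l+1})+\kappa\sum_{l=2}^L\max_{m\in\mathcal M}\big\{2m(\tilde r_l+\omega\tilde r_{l-1})-m^2\big\}. \tag{8}
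$$
We attach the $l$th tangent to the boundary $s_l$, and attach $m=0$ to $s_1$ and $s_{L+1}$. Let $E_0(u,0)=0$, let $E_0(u,m)=-\infty$ for $m\ne0$, and define
$$
E_l(t,m')=-\kappa m'^2+\max_{u,m}\big\{E_{l-1}(u,m)+c_l(u,t)+2\kappa(m+\omega m')\tilde r\big\}. \tag{9}
$$
Here $m,m'\in\mathcal M$, $D_0\le t-u\le D$, and $r=(t-u)/\mu_{p_l}$. Then $\max\tilde S=\max_tE_L(t,0)$.

Let $F_t(m',k)$ denote the maximum in Eq. (9) restricted to rates in class $k$. Two further facts keep the work linear in $K$. Each start time needs only $O(K)$ items over all classes, and each end time needs only $O(K)$ entries of the matrix $F_t$. Both are proved in Theorem 2. Figure 1 gives the procedure.

> **Input:** chord scores $c_1,\dots,c_L$; mean durations; $D_0,D,\kappa,\omega,K$
>
> **Initialize:** $E_0$ as above
>
> **For** $l=1,\dots,L$:
>
> 1. For each $u$, compute the upper envelope of the lines $x\mapsto E_{l-1}(u,m)+2\kappa mx$.
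> 2. For each class $k$, store an item for every pair $(u,m)$ whose line forms a piece of the envelope over $[\rho_{k-1},\rho_k]$.
> 3. For each $t$, find the row maxima of $F_t$ by matrix searching, evaluating entries by queries.
> 4. Set $E_l(t,m')=\max_kF_t(m',k)-\kappa m'^2$.
>
> **Output:** the time span traced back from $\max_tE_L(t,0)$

Fig. 1. An approximate decoder for all seven features.

## 5 Efficiency and Optimality

Table 1 collects the running times. The logarithmic bounds are asymptotic improvements. When $D$ is a few tens of frames, the simple $O(LTD)$ algorithm is the natural choice.

Table 1. Decoding times.

| Problem | Direct recursion | This paper |
|---|---|---|
| Six features, exact | $O(LTD)$ | $O(LT\log^2D)$ |
| Seven features, exact | $O(LTD^2)$ | $O(LTD)$ |
| Seven features, error $\varepsilon$ | $O(LTD^2)$ | $O\big(LT(1+\rho\sqrt{\kappa/\varepsilon})\log^2D\big)$ |

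Our lower bounds use the following hypothesis: there is no $\delta>0$ for which the satisfiability of nondeterministic branching programs with $n$ variables and size $2^{o(n)}$ can be decided in time $O(2^{(1-\delta)n})$. CNF formulas have branching programs of polynomial size, so the Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) implies this hypothesis. Under it, the second row of the table admits no polynomial improvement, and the exponent of $\varepsilon$ in the third row is optimal (Corollary 1).

The reduction divides the variables into four sets. The first is written in blocks of the keyword and the second in blocks of the utterance, so that sliding the keyword along the utterance tries all combinations. The remaining two are chosen by the alignment of one block, through the positions of two successive boundaries. The speaking rate feature propagates these positions through the block, while the low-order digits of the boundaries trace a path in the branching program. Up to lower-order factors, the decoder thus examines $L\cdot(T/D)\cdot D^2$ assignments.

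The hard instances turn on score differences of order $D^{-2}$ or less. Large margin training does not need this precision, and Theorem 4 shows that a constant $\varepsilon$ suffices for it.

## 6 Summary

Averaged phoneme scores and Gaussian durations can be decoded within a logarithmic factor squared of the cost of an HMM. The speaking rate costs a factor $D$ in exact decoding. For fixed weights and bounded rates, approximate decoding replaces this factor by $\varepsilon^{-1/2}$, up to logarithms. Both exponents are optimal under the satisfiability hypothesis of Section 5. The lower bound for approximation is attained at $\varepsilon=D^{-2+o(1)}$, and we leave open the best joint dependence on $D$ and $\varepsilon$ for larger errors. We have not evaluated the algorithms on speech data.

## A Theoretical Analysis

This appendix proves the upper bounds, then the lower bounds, and last the guarantee for training. We use two published results.

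**(P)** The intersection of $M$ half-spaces in $\mathbb R^3$ can be preprocessed in time $O(M\log(M+1))$ so that its intersection with any line can be found in time $O(\log(M+1))$ (Preparata and Muller, 1979; Dobkin and Kirkpatrick, 1990).

**(M)** Suppose an $M\times M'$ real matrix satisfies $F(i',k)-F(i,k)\le F(i',k')-F(i,k')$ for all $i<i'$ and $k<k'$. Then all its row maxima can be found with $O(M+M')$ operations and evaluations of entries (Aggarwal et al., 1987).

We also use the elementary fact that a stack computes the upper envelope of lines with sorted slopes in linear time.

**Lemma 1** *Any $M$ items, at most $3D$ of which share a time, can be preprocessed in time $O((T+M)\log^2D)$ so that each query (5) takes time $O(\log^2D)$.*

**Proof** Consider the dyadic intervals of times of length at most $D$. For each one that contains items, apply (P) to their half-spaces
$$\{X\in\mathbb R^3:\ X_3\ge A_iX_1+u_iX_2-A_iu_i-G_i\}.$$
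Each item belongs to $O(\log D)$ intervals, and each interval holds at most $3D^2$ items. This gives the preprocessing time.

A query interval is a union of $O(\log D)$ dyadic intervals. By Eq. (6), the line $y\mapsto(t,y,ty-\gamma)$ meets the polyhedron of such an interval exactly for $y\ge y^*$, where $y^*$ is the maximum over its items. We find each $y^*$ by (P) and return the largest, or $-\infty$ if there are no items. $\square$

The first theorem gives the two bounds for exact decoding.

**Theorem 1** *There is an exact decoder with running time $O(LTD)$. If $w_7=0$, there is one with running time $O(LT\log^2D)$.*

**Proof** Let $V_l(u,t)$ be the best value of the terms of Eq. (4) that involve only the first $l$ phonemes, given $s_l=u$ and $s_{l+1}=t$. Then $V_1=c_1$. With $r=(t-u)/\mu_{p_l}$ and $r'=(u-u')/\mu_{p_{l-1}}$, we have
$$
V_l(u,t)=c_l(u,t)+\kappa r^2+\max_{u'}\big\{V_{l-1}(u',u)+\kappa r'^2+2\kappa\omega r'r\big\}.
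$$
For fixed $l$ and $u$, the maximum is the envelope of at most $D$ lines in $r$ with sorted slopes. It is needed at no more than $D$ sorted points, which takes time $O(D)$.

If $w_7=0$, use instead $V_0(t)=0$ and $V_l(t)=\max_u\{V_{l-1}(u)+c_l(u,t)\}$. Write $c_l$ as in Eq. (2) and store the items $(u,\,V_{l-1}(u)+A(u),\,G(u))$ for which $V_{l-1}(u)$ is finite. Then $V_l(t)-B(t)$ is the answer to the query with $\gamma=G(t)$ and $I=[t-D,t-D_0]$, and Lemma 1 applies.

In both cases the time span is traced back by scanning $O(D)$ predecessors per phoneme. $\square$

The next theorem analyzes the algorithm of Figure 1. It makes no assumption on the size of the boundary scores or the frame scores.

**Theorem 2** *For every $\varepsilon>0$ there is an $\varepsilon$-decoder with running time*
$$O\Big(LT\big(1+\rho\sqrt{|w_7|/\varepsilon}\big)\log^2D\Big).$$

**Proof** Let $K=\lceil5\rho\sqrt{\kappa/\varepsilon}\,\rceil$. If $\kappa=0$ or $K>D$, Theorem 1 suffices, so assume otherwise.

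*Accuracy.* For $r$ in class $k$, Eq. (7) gives $\tilde r\le\rho_k$ and
$$
0\le\frac{(r-\rho_{k-1})(\rho_k-r)}r=\tilde r-r\le\big(\sqrt{\rho_k}-\sqrt{\rho_{k-1}}\big)^2=\frac\rho{K^2}.
$$
The upper bound uses $r+\rho_{k-1}\rho_k/r\ge2\sqrt{\rho_{k-1}\rho_k}$. In particular, $\tilde r\in[\rho_{k-1},\rho_k]$.

The numbers $x=r_l+\omega r_{l-1}$ and $\tilde x=\tilde r_l+\omega\tilde r_{l-1}$ lie in $[-2\rho,2\rho]$ and differ by at most $2\rho/K^2$. Hence $|x^2-\tilde x^2|\le8\rho^2/K^2$. Moreover,
$$\max_{m\in\mathcal M}(2m\tilde x-m^2)=\tilde x^2-\operatorname{dist}(\tilde x,\mathcal M)^2,$$
and this distance is at most $\rho/K$. Thus $|S-\tilde S|\le9L\kappa\rho^2/K^2$ on every time span. A maximizer of $\tilde S$ therefore has $S\ge\max S-18L\kappa\rho^2/K^2\ge\max S-L\varepsilon$.

*Items.* Fix $l$. For each $u$, form the envelope in step 1 of Figure 1, omitting lines with $E_{l-1}(u,m)=-\infty$. Let $\mathcal M(u,k)$ be the set of $m$ whose piece overlaps $[\rho_{k-1},\rho_k]$ in an interval of positive length. These pieces cover $[\rho_{k-1},\rho_k]$, which contains $\tilde r$ for every rate of class $k$. Restricting $m$ to $\mathcal M(u,k)$ therefore leaves $F_t(m',k)$ unchanged. Merging the at most $2K+1$ pieces with the $K$ class intervals computes all these sets in time $O(K)$, and shows that $\sum_k|\mathcal M(u,k)|\le3K+1$.

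*Queries.* In class $k$ we have $\tilde r=\alpha_k-\beta_k/(t-u)$, where $\alpha_k=\rho_{k-1}+\rho_k$ and $\beta_k=\mu_{p_l}\rho_{k-1}\rho_k$. Write $c_l$ as in Eq. (2). For each class, apply Lemma 1 to the items
$$
\big(u,\ \ E_{l-1}(u,m)+A(u)+2\kappa m\alpha_k,\ \ G(u)+2\kappa m\beta_k\big),\qquad m\in\mathcal M(u,k).
$$
At most $2K+1\le3D$ of them share a time, and the total preprocessing time is $O(TK\log^2D)$. For given $t$, the admissible start times of class $k$ form an interval $I$. By substitution, $F_t(m',k)$ equals $B(t)+2\kappa\omega m'\alpha_k$ plus the answer to the query with this interval and $\gamma=G(t)-2\kappa\omega m'\beta_k$.

*Matrix searching.* Fix $t$. Each column of $F_t$ is either finite or identically $-\infty$. We delete the latter columns, using one query per column, and order the rows by $\theta=\omega m'$. As a function of $\theta$, column $k$ is a maximum of affine functions with slopes in $[2\kappa\rho_{k-1},2\kappa\rho_k]$. Its increment from $\theta$ to $\theta'>\theta$ thus lies between $2\kappa\rho_{k-1}(\theta'-\theta)$ and $2\kappa\rho_k(\theta'-\theta)$. These increments are nondecreasing in $k$, so (M) finds all row maxima with $O(K)$ queries.

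Each phoneme therefore costs $O(TK\log^2D)$. Tracing back through Eq. (9) costs a further $O(DK)$ per phoneme. $\square$

We turn to the lower bound. A *branching program* is a graph with layers $0,\dots,H$, each with nodes $0,\dots,W-1$, and with edges between consecutive layers. A layer may carry a literal, together with a set of nodes *guarded* by that literal. An assignment is accepted if some path from layer $0$ to layer $H$, with one node per layer, avoids all nodes guarded by false literals. The size of the program is $HW$. The usual layered nondeterministic programs take this form with polynomial overhead: subdivide every edge twice, using one new layer for each of the two literals of the variable being read.

The following reduction is unconditional.

**Theorem 3** *Fix rational weights with $w_5\ne0$ and $w_7\ne0$. Let a branching program of size $2^{o(n)}$ on $n=n_1+n_2+2n_3$ variables be given, where $n_1\le n_2$. In time $2^{n_2+n_3+o(n)}$ one can construct a number $\Theta$ and a decoding instance with four phoneme symbols, $\rho=5/4$, rational entries of $O(\log T)$ bits, and*
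$$L=2^{n_1+o(n)},\qquad T=2^{n_2+n_3+o(n)},\qquad D=2^{n_3+o(n)},$$
*with the following property. If the program is unsatisfiable, then $\max S\le\Theta$. If it is satisfiable, then $\max S\ge\Theta+\kappa/(2D^2)$.*

**Proof** *Step 1: variables.* Let $J=2^{n_1}$ and $U=2^{n_2}$. The first $n_1$ variables are the *keyword variables*, and their assignments are numbered by $j\in[0,J)$. The next $n_2$ are the *utterance variables*, and their assignments are numbered by residues modulo $U$. The rest form two *registers*, numbered $0$ and $1$, of $n_3$ variables each.

Let $\nu=\lceil2\log_2n\rceil$ and divide each register into $\lceil n_3/\nu\rceil$ groups of at most $\nu$ variables. Give the groups of a register distinct primes in $(2^\nu,2^{\nu+1})$, using the same primes for both registers. For large $n$ there are enough of them, by the prime number theorem. Their product $N$ is odd, and $N=2^{n_3+o(n)}$.

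A pair of integers $(a,c)$ assigns the registers as follows. The group with prime $\pi$ in register $e$ receives the low-order bits of $(a-8ec)\bmod\pi$. Since $8$ is invertible modulo $N$, the Chinese remainder theorem shows that every assignment arises from a pair with $0\le a,c<N$.

Insert unguarded layers with identity edges so that the last layer is unguarded, and so that any layer $i$ reading that group satisfies $i\equiv e\pmod\pi$. Its literal is then determined by the single integer $a-8ic$. This multiplies the length by $O(n^2)$. Finally, add to each layer an unguarded node, joined only to its copies in the adjacent layers, and renumber so that it is node $0$. Paths through these nodes do not count as accepting. From now on $H$ and $W$ refer to this enlarged program, and they are still $2^{o(n)}$.

*Step 2: one block.* For $\xi\in\mathbb Z^{4H-1}$ define $\Psi=\Psi_0+\Psi_1$ by
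$$
\Psi_0(\xi)=\sum_{k\text{ even}}(\xi_{k-1}-4\xi_k+\xi_{k+1})^2,\qquad
\Psi_1(\xi)=\sum_{k\text{ odd}}(\xi_{k-1}+\xi_{k+1})^2,
$$
where $2\le k\le4H-2$. In $\Psi$, every product $\xi_k\xi_{k+1}$ has coefficient $-8$, every product $\xi_k\xi_{k+2}$ has coefficient $2$, and there are no other mixed terms. Solving successively from $y_1=a$ and $y_2=c$ shows that the integer zeros of $\Psi$ are exactly the vectors
$$
y_{4i+1}=a-8ic,\quad y_{4i+2}=c,\quad y_{4i+3}=(8i+4)c-a,\quad y_{4i+4}=-c. \tag{A.1}
$$

Put $Y=8HN$, $Z=4W^2$ and $Q=(2H+6)Z$. Let $\lambda_i=1$ for even $i$ and $\lambda_i=W$ for odd $i$. For a block index $v$, we call an offset $\xi_k=Qy_k+z_k$ *permitted* if $y_k$ is an integer with $|y_k|\le Y$ and $z_k$ is as follows.

| Position $k$ | Value of $z_k$ |
|---|---|
| $4i$ | $0$ |
| $4i+1$ | $4\lambda_iq$, for a node $q$ of layer $i$ |
| $4i+2$ | $\lambda_iq-\lambda_{i+1}q'$, for an edge $(q,q')$ from layer $i$ to layer $i+1$ |
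| $4i+3$ | $-4\lambda_{i+1}q'$, for a node $q'$ of layer $i+1$ |

We make one exception. At position $4i+1$, a guarded node is not permitted if the literal of layer $i$ is an utterance literal that is false under $v\bmod U$, or a register literal that is false when read from the integer $y_{4i+1}$. Since $|z_k|\le Z<Q/2$, a permitted offset determines $y_k$ and $z_k$.

Each term of $\Psi_1(z)$ contains a coordinate whose index is divisible by $4$, and that coordinate is zero. Hence $\Psi_1(z)=\sum_kh_kz_k^2$ for fixed coefficients $h_k$, and $\Psi_1(z)\le2HZ^2$. Define the *defect* of a permitted vector as the integer $\Psi(\xi)-\Psi_1(z)$. We claim that it is nonnegative, and that it is zero exactly when $y$ has the form (A.1) and $z$ describes a path in the program.

Suppose $\Psi(y)\ne0$. Then one of the linear forms squared in $\Psi$ is a nonzero integer at $y$, and so has absolute value at least $Q-6Z=2HZ$ at $\xi$. The defect is at least $4H^2Z^2-2HZ^2>0$.

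Suppose $\Psi(y)=0$. Then all these forms vanish at $y$, so the defect equals $\Psi_0(z)$. Its term at $k=4i$ vanishes exactly when positions $4i-1$ and $4i+1$ name the same node. Its term at $k=4i+2$ vanishes exactly when the nodes named at $4i+1$ and $4i+3$ are the ends of the edge named at $4i+2$. Here we use that $(q,q')\mapsto\lambda_iq-\lambda_{i+1}q'$ is injective on $\{0,\dots,W-1\}^2$. This proves the claim.

*Step 3: the utterance.* Set
$$R=QY+Z,\quad \mu=8R,\quad D_0=6R,\quad D=10R,\quad P=4H+1,\quad\eta=\kappa/\mu^2.$$
All phonemes have $\mu_p=\sigma_p=\mu$. Let $\chi_k=1$ if $w_7<0$, and $\chi_k=(-1)^{\lfloor k/2\rfloor}$ if $w_7>0$. In both cases $w_7\chi_k\chi_{k+2}=-\kappa$ and $\chi_{4i}\chi_{4i+1}=1$.

The utterance has blocks $v=0,\dots,2U$, each with positions $k=0,\dots,4H$, and its length is $T=\mu((2U+1)P+1)$. The offset $\xi_k$ at position $k$ of block $v$ stands for the time
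$$t_k=\mu(vP+k+1)+\chi_k\xi_k.$$
At positions $0$ and $4H$ we permit only the offset $0$, and we call these times *pinned*. Permitted offsets have absolute value at most $R$. Consequently, the distance between two permitted times lies in $[D_0,D]$ if and only if their indices $vP+k$ are consecutive.

Let $\iota(t)=1$ if $t$ is a permitted time at a position $4i+1$ that names a guarded node, and let $\iota(t)=0$ otherwise. The four phonemes are $\circ$, $+$, $-$ and $*$. Their frame scores are defined by
$$
\begin{aligned}
g_\circ(t)&=0,\\
w_5g_\pm(t)&=\gamma_\pm\big((t+1)^3-t^3\big),\qquad\gamma_\pm=\pm8\eta+(8w_7-w_6)/\mu^2,\\
w_5g_*(t)&=w_5g_+(t)-\eta D\big(\iota(t+1)-\iota(t)\big).
\end{aligned}
$$
The average of $w_5g_\pm$ over $[u,t)$ is $\gamma_\pm(u^2+ut+t^2)$.

*Step 4: the keyword.* For each $j\in[0,J)$ form a word $\mathcal B_j$ of $4H$ phonemes, indexed by $k=0,\dots,4H-1$. Phoneme $k$ is the sign of $\chi_k\chi_{k+1}$. However, if layer $i$ carries a keyword literal that is false under $j$, we replace the $+$ at index $4i$ by $*$. The keyword is
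$$\circ\,\circ\ \mathcal B_0\ \circ\ \mathcal B_1\ \circ\ \cdots\ \circ\ \mathcal B_{J-1}\ \circ\,\circ\,\circ,$$
so $L=JP+4$.

Call a time span *regular* if $s_2,\dots,s_{L-1}$ are permitted and $s_2$ is at a position $4H$. In a regular span, each word $\mathcal B_j$ runs from position $0$ to position $4H$ of block $v_0+j$, for a common shift $v_0$. The symbols $\circ$ adjacent to the words have duration $\mu$ and segment score zero. Since $J\le U$, all shifts $1\le v_0\le U$ are available.

The first phoneme and the last two have arbitrary admissible durations, and the utterance leaves room for them. The terms of $S$ that involve these three phonemes depend only on their durations. Let $S_{\rm end}$ be the maximum of the sum of these terms. It can be computed in time $O(D)$, since for each $d_{L-1}$ the dependence on $d_L$ is quadratic.

The remaining segment and rate terms split by blocks. Treat $*$ as $+$ for the moment. Write $o_k=\chi_k\xi_k$, with $o_k=0$ outside $1\le k\le4H-1$, and let $\gamma_k$ be $\gamma_\pm$ according to the sign of $\chi_k\chi_{k+1}$. The terms of block $v$ are
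$$
\sum_{k=0}^{4H-1}\Big[\gamma_k(t_k^2+t_kt_{k+1}+t_{k+1}^2)-\frac{w_6}{2\mu^2}(o_{k+1}-o_k)^2\Big]+\frac{w_7}{\mu^2}\sum_{k=0}^{4H}(o_{k-1}-2o_k+o_{k+1})^2. \tag{A.2}
$$
The coefficient of $\xi_k\xi_{k+1}$ is $\chi_k\chi_{k+1}\big(\gamma_k+(w_6-8w_7)/\mu^2\big)=8\eta$. The coefficient of $\xi_k\xi_{k+2}$ is $2w_7\chi_k\chi_{k+2}/\mu^2=-2\eta$. These are the mixed coefficients of $-\eta\Psi$. Hence (A.2) equals
$$-\eta\Psi(\xi)+\sum_{k=1}^{4H-1}\psi_{v,k}(\xi_k),$$
where the $\psi_{v,k}$ are quadratics in one variable, obtained by expanding, that do not depend on $j$.

*Step 5: boundary scores.* At a permitted time that is not pinned, let
$$b_0(t)=-\psi_{v,k}(\xi_k)+\eta h_kz_k^2+\tfrac\eta2\,\mathbb 1_{\{k=1,\ z_1\ne0\}}.$$
Let $b_0(t)=0$ at all other times. Define
$$b(t)=b_0(t)+\Lambda\big(L\,\mathbb 1_{\{t\text{ permitted}\}}+\mathbb 1_{\{t\text{ pinned}\}}\big).$$
Here $\Lambda$ is an integer exceeding $|S_{\rm end}|$ plus an upper bound on $|S|$ under the boundary scores $b_0$. Bounding Eq. (1) term by term gives such a $\Lambda=T^{O(1)}$. Put $\Omega=L(L-2)+2J+2$ and $\Theta=\Lambda\Omega+S_{\rm end}$.

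The coefficient of $\Lambda$ in $S$ is $\Omega$ for a regular span and at most $\Omega-1$ for any other. Indeed, if one of $s_2,\dots,s_{L-1}$ is not permitted, the coefficient is at most $L(L-3)+L-2<\Omega$. Otherwise these boundaries occupy $JP+2$ consecutive positions. The last $JP$ include exactly $2J$ pinned times, and the first two are both pinned exactly when the span is regular. By the choice of $\Lambda$, every span that is not regular has $S\le\Theta$.

*Step 6: correctness.* Consider a regular span with optimal end durations. By Steps 4 and 5, $S-\Theta$ is the sum over its $J$ blocks of
$$
\eta\Big(\tfrac12\mathbb 1_{\{z_1\ne0\}}-\text{defect}-\sum\frac Dd\Big). \tag{A.3}
$$
The inner sum runs over the phonemes $*$ that end at a time naming a guarded node, and $d$ is the duration of the phoneme. We have used that $*$ starts at a position $4i$, where $\iota=0$. Every term $D/d$ is at least $1$.

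Thus (A.3) is positive only if the defect is zero, the described path starts outside node $0$, and it avoids the nodes guarded by false keyword literals. In that case $y$ has the form (A.1). Since the offsets are permitted, the path also respects the utterance literals and the register literals. The program therefore accepts the assignment given by $j$, $v\bmod U$ and $(a,c)$. It follows that $\max S\le\Theta$ for an unsatisfiable program.

Conversely, take an accepted assignment, with keyword part $j$ and registers given by $0\le a,c<N$. Choose $v_0\in[1,U]$ so that $(v_0+j)\bmod U$ is its utterance part. In the block of $\mathcal B_j$, use the accepting path and the vector (A.1), whose entries are at most $Y$ in absolute value. This block contributes $\eta/2$. In every other block use $\xi=0$, which follows node $0$ and contributes zero. Hence $\max S\ge\Theta+\eta/2\ge\Theta+\kappa/(2D^2)$.

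Finally, $R=2^{n_3+o(n)}$ gives the stated values of $D$ and $T$, and $L=JP+4\le T$. Each table entry is a rational number of $O(\log T)$ bits that can be computed in time $2^{o(n)}$. $\square$

The tables in this proof can come from an actual signal and linear frame classifiers, up to an additive constant in $b$, whenever $w_j\ne0$ for some $j\le4$. Take frames in $\mathbb R^7$, and let three coordinates hold $g_+$, $g_-$ and $g_*$. Require $\|\mathbf x_{t+i}-\mathbf x_{t-i}\|$ to equal $M+b(t)/w_j$ for $i=j$, and $M$ for the other $i\le4$. For large $M$, this prescribes a nearly regular simplex in the remaining four coordinates for every five successive frames of equal parity. Successive simplices can be glued along their common facet.

Choosing the sizes of the variable sets now yields both lower bounds.

**Corollary 1** *Fix weights as in Theorem 3 and let $0<\delta<1/2$. Under the hypothesis of Section 5, neither of the following exists, even for four phoneme symbols and $\rho=5/4$:*

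*(a) for any fixed $\alpha\ge0$ and $\beta\ge\alpha+1$, an exact decoder with running time $O((LTD)^{1-\delta})$ on instances with $L=D^{\alpha+o(1)}$ and $T=D^{\beta+o(1)}$;*

*(b) an $\varepsilon$-decoder, taking $\varepsilon\in(0,1)$ as input, with running time $L^{O(1)}T^{1+o(1)}\varepsilon^{-1/2+\delta}$.*

**Proof** For (a), take $n_3=\lceil n/(\alpha+\beta+1)\rceil$, $n_1=\lceil\alpha n_3\rceil$ and $n_2=\lceil(\beta-1)n_3\rceil$, adding $O(1)$ unused variables. Then $LTD=2^{n+o(n)}$. Constructing the instance, decoding it and comparing the result with $\Theta$ decides satisfiability in time $2^{n-n_3+o(n)}+2^{(1-\delta)n+o(n)}$.

For (b), make $n$ even and take $n_1=n_2=0$. Then $L=2^{o(n)}$, and both $T$ and $D$ are $2^{n/2+o(n)}$. Accuracy $\varepsilon=\kappa/(4LD^2)=2^{-n+o(n)}$ separates the two cases of Theorem 3. The total time is $2^{(1-\delta)n+o(n)}$. $\square$

The gap in Theorem 3 is $T^{-O(1)}$, so the $O(LTD)$ algorithm resolves it with segment scores rounded to $O(\log T)$ bits. The agreement of the two bounds therefore does not rely on unbounded precision.

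Our last theorem concerns training. In round $i$, the algorithm of Keshet et al. (2009) receives a positive utterance with its time span, and decodes a negative utterance. Let $\Delta\boldsymbol\phi_i$ be the positive feature vector minus the negative one. Starting from $\mathbf w_0=\mathbf 0$, the algorithm sets $\mathbf w_i=\mathbf w_{i-1}+\tau_i\Delta\boldsymbol\phi_i$, where
$$\tau_i=\min\{C,\ \tilde\ell_i/\|\Delta\boldsymbol\phi_i\|^2\},\qquad\tilde\ell_i=[1-\mathbf w_{i-1}\cdot\Delta\boldsymbol\phi_i]_+,$$
and $\tau_i=C$ if $\Delta\boldsymbol\phi_i=\mathbf 0$. Let $\ell_i(\mathbf w)$ be the same hinge loss at $\mathbf w$, with the negative utterance decoded exactly under $\mathbf w$. The proof is that of Crammer et al. (2006) with a reduced margin.

**Theorem 4** *Suppose training uses an $\varepsilon$-decoder with $\varepsilon<1$, that $C\ge1$, and that $\|\Delta\boldsymbol\phi_i\|\le1$ for all $i$. For every $\mathbf w^\star$, the number of rounds in which the confidence $f$ under $\mathbf w_{i-1}$ fails to rank the positive utterance strictly above the negative one is at most*
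$$\frac{\|\mathbf w^\star\|^2+2C\sum_i\ell_i(\mathbf w^\star)}{(1-\varepsilon)^2}.$$

**Proof** Whatever span is decoded, $\mathbf w^\star\cdot\Delta\boldsymbol\phi_i\ge1-\ell_i(\mathbf w^\star)$. Together with $\tau_i\|\Delta\boldsymbol\phi_i\|^2\le\tilde\ell_i$ and $\tau_i\le C$, this gives
$$\|\mathbf w_{i-1}-\mathbf w^\star\|^2-\|\mathbf w_i-\mathbf w^\star\|^2\ge\tau_i\tilde\ell_i-2C\ell_i(\mathbf w^\star).$$
In a misranked round, the score of the given positive span is at most the confidence of the negative utterance. That confidence exceeds the decoded score by at most $\varepsilon$. Hence $\tilde\ell_i\ge1-\varepsilon$ and $\tau_i\ge1-\varepsilon$. Summing over all rounds proves the bound. $\square$
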